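# The price of near-linear sampling for learning sparse Legendre approximations in high dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A function that is close to a known $s$-dimensional space can be learned stably from about $s\log s$ well-chosen samples. Whether the same holds for an unknown set of $s$ tensor Legendre polynomials in $d$ variables has been an open question, and the general sample bounds contain a factor exponential in $d$. We answer this question for nonadaptive sampling, measuring the error in $L^2$ and the perturbations in the uniform norm. First, no scheme is stable with log-linear sample complexity in all dimensions: for suitable $s$ and degree $N$, using $s\cdot\mathrm{poly}(d)$ samples forces a condition number exponential in $d$. Second, for every fixed $\delta>0$ and large $d$, $s^{1+\delta}\mathrm{poly}(d,\log(sN))$ independent samples suffice for any fixed unknown support, with high probability and a quasi-polynomial condition number. This also holds for Hilbert-valued functions, although the decoder is combinatorial. Together, the two bounds show that the optimal sample complexity at condition number $\kappa$ is $s^{1+\Theta(1/\log\log\kappa)}$, up to powers of $d$, whenever $\log\kappa$ lies between $\mathrm{polylog}(sdN)$ and $\min\{d,N\}/\mathrm{polylog}(sdN)$.**

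## I. Introduction

Let $s,d,N\ge2$, let $D=[-1,1]^d$ and let $\rho$ be the uniform probability measure on $D$. Write $\phi_n=\sqrt{2n+1}P_n$ for the orthonormal Legendre polynomials, and consider the dictionary

$$\phi_\nu(y)=\prod_{i=1}^d\phi_{\nu_i}(y_i),\qquad \nu\in\mathcal I=\{0,\dots,N\}^d.$$

Let $\Sigma_s$ be the set of real combinations of at most $s$ of these functions. We write $\|\cdot\|_2$ for the $L^2_\rho$ norm, and $c,C$ for positive absolute constants that may change from line to line.

A *scheme* with $m$ samples consists of $m$ random points in $D$ and a measurable map from these points and the values of $f$ there to an approximation $\hat f$. The joint law of the points is arbitrary, but does not depend on $f$. The scheme has *condition number at most $\kappa$* if, for every continuous $f:D\to\mathbb R$,

$$\mathbb P\Big(\|f-\hat f\|_2\le\kappa\min_{p\in\Sigma_s}\|f-p\|_\infty\Big)\ge\frac12. \tag{1}$$

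Let $m^*=m^*(s,d,N,\kappa)$ be the least $m$ for which such a scheme exists.

When the support is known, weighted least squares needs only $O(s\log s)$ samples [3]. For unknown support, Cardenas, Dexter, Moraga and Adcock [1], [2] obtain the sufficient condition $m\gtrsim\theta^2s$, up to logarithms, where $\theta^2=\int\max_\nu|\phi_\nu|^2\,d\rho$. For the present dictionary, $\theta^2$ is exponential in $d$. Whether some sampling strategy attains log-linear complexity is asked in [2, Question 3] and recorded as open in [4, §11].

Chebyshev sampling [5], coherence-optimal sampling [6] and the recovery results in [8], [9] all retain a coherence factor of this kind. It can be avoided by restricting to lower sets, at a cost of about $s^2$ samples [7]. Dai, Ran and Temlyakov [10] avoid it by rotating the basis, which changes the class of sparse functions. The lower bound of Moeller et al. [9] for arbitrary decoders shows only that a logarithmic factor is needed.

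## II. Main Results

**Case (i): necessary conditions.** The first result applies to every scheme.

*Theorem 2.1 (Log-linear sampling is unstable):* There are absolute constants $c>0$ and $r,K_0\in\mathbb N$ with the following property. Let $K\ge K_0$ be an integer and let $t$ be a positive multiple of $r$. If $N\ge K$, $s\ge K^t$, $d\ge Kt$ and $\kappa\le e^{cKt}$, then

$$m^*\ge c\,e^{ct}K^t.$$

This has two consequences.

- Given $A\ge1$, fix $K\ge K_0$ with $cK\ge A\log K$, and take $N=K$, $s=K^t$, $d=Kt$. Condition number $s^A$ then requires $cs^{1+c/\log K}$ samples, although $\log|\mathcal I|=O_A(\log s)$.
- Given $B$, take $t$ to be a large multiple of $\log d$, and set $N=K=\lfloor d/t\rfloor$, $s=K^t$. For large $d$, every scheme with $m\le sd^B$ has condition number greater than $e^{cd/2}$.

This obstruction resembles the univariate theorem of Platte, Trefethen and Kuijlaars [11] for equispaced points, but it holds for every placement of the points.

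**Case (ii): sufficient conditions.** Let $\epsilon\in(0,1)$ and set

$$L=C_0+\log(sdN/\epsilon),\qquad g=L^{-3},$$

where $C_0$ is a large absolute constant. Let $\omega$ be the arcsine probability measure on $[-1,1]$, and let $\omega'$ be uniform on $[1-1/(10N^2),1]$. For $\beta\in[1/2,3/4]$ define

$$\mu_\beta=(1-\beta)\omega+\beta\omega',\qquad \gamma_\beta(\nu)=\int\log|\phi_\nu|\,d\mu_\beta^d .$$

We draw independent points $y^{(i)}\sim\mu^d_{\beta(i)}$, with parameters $\beta(i)$ specified in Section IV.

The decoder discards unusually large entries of the measurement matrix. Put

$$\phi_\nu^\beta(y)=\begin{cases}\phi_\nu(y),&|\phi_\nu(y)|\le\exp\big(L^{11}+\gamma_{\beta+g}(\nu)\big),\\0,&\text{otherwise},\end{cases}$$

and write $q^\beta=\sum c_\nu\phi_\nu^\beta$ when $q=\sum c_\nu\phi_\nu$.

As in [1], let $\mathbb V$ be a Hilbert space and let $\mathcal P_h$ be the orthogonal projection onto a finite-dimensional subspace $\mathbb V_h$. Given data $b_i=f(y^{(i)})+n_i\in\mathbb V_h$, we take

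$$\hat f\in\operatorname{argmin}_q\ \max_{i\le m}\big\|b_i-q^{\beta(i)}(y^{(i)})\big\|_{\mathbb V}, \tag{2}$$

where $q$ ranges over the $s$-term expansions with coefficients in $\mathbb V_h$.

*Theorem 2.2 (Almost linear sampling; unknown $S$):* For every integer $2\le K\le d$ there are parameters $\beta(1),\dots,\beta(m)$, with

$$m\le(dL)^C\,s^{1+C/\log K},$$

such that the following holds. For each $S\subseteq\mathcal I$ with $|S|\le s$, with probability at least $1-\epsilon$, the approximation (2) satisfies

$$\|f-\hat f\|_2\le\|f-f_S\|_2+\|f-\mathcal P_hf\|_2+e^{KL^C}\max_{i\le m}\big\|(f-f_S)(y^{(i)})+n_i\big\|_{\mathbb V}$$

for all square-integrable $f:D\to\mathbb V$, all noise terms and all $f_S=\sum_{\nu\in S}c_\nu\phi_\nu$ with $c_\nu\in\mathbb V$.

Neither the measures nor the decoder depend on $S$ or on the noise level.

*Theorem 2.3 (Optimal trade-off):* Take $\epsilon=1/2$. There are absolute constants $c,C$ such that, if $L^C\le\log\kappa\le\min\{d,N\}/L^C$, then

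$$d^{-C}\,s^{1+c/\log\log\kappa}\ \le\ m^*\ \le\ d^{C}\,s^{1+C/\log\log\kappa}.$$

For example, suppose that $d$, $N$ and $\log\kappa$ are suitable fixed powers of $\log s$. Then $m^*=s^{1+\Theta(1/\log\log s)}$, whereas $\theta^2s$ exceeds every fixed power of $s$.

*Proof:* For the upper bound, apply Theorem 2.2 with $K=\lfloor\sqrt{\log\kappa}\rfloor$ and note that $L\le d$.

For the lower bound, let $K=\lceil c^{-1}\log\kappa\rceil$, with $c$ from Theorem 2.1. Let $t$ be the largest multiple of $r$ with $K^t\le s$. The assumptions give $K_0\le K\le\min\{d,N\}$ and $Kt\le d$. If $t=0$, then $s\le d^r$ and the claim is trivial. Otherwise Theorem 2.1 applies, with $K^t>s/K^r$ and $t>\log s/\log K-r$. ∎

## III. Proof of Theorem 2.1

The proof rests on a conflict. Polynomials of high degree require the coordinates of a sample point to follow the arcsine law. At such a point, a long product of linear factors is exponentially small.

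*Step 1: bins.* Partition $[-1,1]$ into intervals $F_1,\dots,F_r$ that correspond to equal arcs under $y=\cos\vartheta$. Put $\lambda_a=\sup_{F_a}\log|\phi_1|$. We have $\int\log|\phi_1|\,d\omega=\log(\sqrt3/2)<0$, and upper Riemann sums converge to this integral. We may therefore fix $r$ with $r^{-1}\sum_a\lambda_a=-2c_0<0$.

Let $\mathcal K$ be the set of probability vectors $(\pi_a)$ with $\sum_a\pi_a\lambda_a\ge-c_0$. It is compact and excludes the uniform vector. By the arithmetic–geometric mean inequality, there is $c_1>0$ such that

$$\Big(\prod_a\pi_a\Big)^{1/r}\le e^{-c_1}/r,\qquad (\pi_a)\in\mathcal K. \tag{3}$$

Below, $\xi>0$ is a sufficiently small absolute constant, and $K_0$ is chosen large after $\xi$.

*Step 2: localized polynomials.* Put $K_2=\lceil\xi K\rceil$, $K_1=K-1-K_2$ and $\vartheta_j=2\pi j/(2K_1+1)$ for $1\le j\le K_1$. Define

$$G(\vartheta)=\frac{\sin((K_1+\frac12)\vartheta)}{(2K_1+1)\sin(\vartheta/2)}\cos^{2K_2}(\vartheta/2),\qquad v_j(\cos\vartheta)=G(\vartheta-\vartheta_j)+G(\vartheta+\vartheta_j).$$

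Then $v_j$ is a polynomial of degree less than $K$, with $|v_j|\le2$ and $v_j(\cos\vartheta_k)=\delta_{jk}$.

Let $J_a$ consist of those $j$ for which $\vartheta_j$ lies in the arc of $F_a$, at distance at least $\xi$ from its ends. Then $|J_a|\ge e^{-c_1/4}K/r$. For $j\in J_a$ we have $|v_j|\le2e^{-c_2K}$ outside $F_a$, where $c_2=-2\xi\log\cos(\xi/2)$.

Put $\ell=\lfloor c_2\xi Kt\rfloor\le d$. Assign bins $a(1),\dots,a(t)$ to $t$ slots, using each bin exactly $t/r$ times. Let $\iota:\{1,\dots,t\}\to\{1,\dots,\ell\}$ be a uniformly random injection. Let $\mathcal J=\prod_kJ_{a(k)}$ and $Q=|\mathcal J|$, so that

$$(e^{-c_1/4}K/r)^t\le Q\le K^t.$$

For $w\in\mathbb R^{\mathcal J}$ define

$$p_w(y)=\Big(\sum_{j\in\mathcal J}w_j\prod_{k=1}^tv_{j_k}(y_{\iota(k)})\Big)\prod_{i\le\ell,\ i\notin\operatorname{im}\iota}\phi_1(y_i)\ \in\Sigma_s .$$

The first factor takes each value $w_j$ somewhere. Since $\sum_{n<K}\phi_n^2\le K^2$, it follows that

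$$\|p_w\|_2\ge K^{-t}\|w\|_\infty. \tag{4}$$

*Step 3: few points are informative.* For $y\in D$, let $\pi_a$ be the fraction of its first $\ell$ coordinates that lie in $F_a$. Call $y$ *informative* if $(\pi_a)\in\mathcal K$ and $y_{\iota(k)}\in F_{a(k)}$ for all but at most $\xi t$ slots.

If the first condition fails, then $|p_w(y)|\le(CK)^te^{-c_0\ell}\|w\|_\infty$. If the second fails, then $|p_w(y)|\le(2K)^te^{-c_2\xi Kt}3^{\ell/2}\|w\|_\infty$. Hence there is $c_3>0$ with

$$|p_w(y)|\le e^{-c_3Kt}\|w\|_\infty\quad\text{if $y$ is not informative}. \tag{5}$$

There are at most $(e/\xi)^{\xi t}$ sets of at least $(1-\xi)t$ slots. Each contains at least $(1/r-\xi)t$ slots of every bin. By (3), a fixed $y$ is informative with probability at most

$$(e/\xi)^{\xi t}\Big(\frac{\ell}{\ell-t}\Big)^t\big(e^{-c_1}/r\big)^{(1-r\xi)t}\le r^{-t}e^{-3c_1t/4}.$$

Suppose that $m<e^{c_1t/2}K^t/10$. By Markov's inequality, with probability at least $9/10$, fewer than $Q$ sample points are informative.

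*Step 4: a hard function.* Let $w$ be standard Gaussian, independent of $\iota$ and of the points. Set

$$\eta=4K^te^{-c_3Kt},\qquad f=\operatorname{sign}(p_w)\,(|p_w|-\eta)_+ .$$

Then $f$ is continuous and $\|f-p_w\|_\infty\le\eta$. Let $\hat f_0$ be the output of the scheme when the values at noninformative points are replaced by zero. With probability at least $15/16$ we have $\|w\|_\infty\le4K^t$, and then $\hat f=\hat f_0$ by (5).

Condition on $\iota$ and the points, and suppose that fewer than $Q$ points are informative. There is a unit vector $u\in\mathbb R^{\mathcal J}$ such that $p_u$ vanishes at all of them, and $\|p_u\|_2\ge K^{-2t}$ by (4). The output $\hat f_0$ depends only on the component of $w$ orthogonal to $u$.

Given that component, the inequality $\|p_w-\hat f_0\|_2\le(\kappa+1)\eta$ confines the standard Gaussian $\langle w,u\rangle$ to an interval of length $2(\kappa+1)\eta K^{2t}$. If $\kappa\le e^{c_3Kt/2}$, this has probability at most $1/10$.

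Averaged over $f$, the probability in (1) is therefore at most $1/10+1/16+1/10<1/2$. So (1) fails for some $f$. ∎

One may equally regard $f-p_w$ as noise. The theorem thus also applies to exactly sparse targets with bounded noise.

## IV. Proof of Theorem 2.2

The main step is Lemma 4.5. Roughly, it says that sparse polynomials concentrated on sets of measure $\delta$ have entropy proportional to $\delta$. This makes a union bound possible with almost linearly many samples.

Until the last step of the proof, $s$ denotes twice the sparsity in the theorem. We use only that $L$ is large and that $sdN/\epsilon\le e^L$. Set

$$t=1+\frac{\log s}{\log K},\qquad \Lambda=e^{KL^{19}},\qquad\Lambda_1=e^{KL^{20}},\qquad\kappa_0=e^{KL^{23}}.$$

Let $u_0$ be the largest power of $1/2$ not exceeding $1/(4\cdot8^ts)$, and put $k_0=\log_2(1/u_0)+2\le CL$.

Take consecutive blocks $B_0,\dots,B_{k_0}$, each of $\lceil5L\rceil$ terms, from the decreasing sequence $3/4-ig$, $i\ge1$. They all lie in $[1/2,3/4]$. Put $\beta_k=\min B_k$, so that $\beta+g\le\beta_k$ for $\beta\in B_{k+1}$.

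For a set $X$ of coordinates, we write $y=(x,z)$ with $x=y_X$. The set obtained by fixing $z$ is called a *fibre*.

### A. Univariate estimates

We use the classical bounds [12]

$$|P_n|\le1,\qquad|P_n'|\le n(n+1)/2,\qquad\sqrt{1-y^2}\,\phi_n(y)^2\le4/\pi .$$

The zeros of $\phi_n$ lie in $[-1,1]$, where $\int\log|y-x|\,d\omega(y)=-\log2$. Wallis' product therefore gives

$$\int\log|\phi_n|\,d\omega=\log\Big(\sqrt{2n+1}\tbinom{2n}{n}4^{-n}\Big)\in[-1/4,0].$$

For $1\le n\le N$ we also have $\phi_n\ge0.9\sqrt3>e^{0.4}$ on the support of $\omega'$. Hence $\gamma_\beta(\nu)$ is nonnegative and affine in $\beta$. Its slope $\gamma'(\nu)$ lies in $[0.4|\nu|_0,L|\nu|_0]$, where $|\nu|_0$ counts the nonzero entries of $\nu$.

It follows that the norm

$$[q]_\beta=\max_\nu|c_\nu|e^{\gamma_\beta(\nu)}$$

is nondecreasing in $\beta$ and is at least $\max_\nu|c_\nu|$.

*Lemma 4.1:* Let $\beta\in[1/2,3/4]$.

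(a) If $\nu\in\mathcal I$ and $y\sim\mu_\beta^d$, then $\big|\log|\phi_\nu(y)|-\gamma_\beta(\nu)\big|\le L^4\sqrt{\gamma'(\nu)}$ with probability at least $1-e^{-L^2}$.

(b) If $v=\sum_{n\le N}a_n\phi_n$ has at most $K$ nonzero terms, $k$ is fixed and $y\sim\mu_\beta$, then $|a_k\phi_k(y)|\le e^{CKL}|v(y)|$ with probability at least $1-e^{-L}$.

*Proof:* Let $v\ne0$ be any polynomial of degree at most $N$, and let $0<\delta\le1$. At distance at least $\delta$ from the zeros of $v$,

$$|v'|\le(N/\delta)|v|,\qquad|v''|\le(N/\delta)^2|v|. \tag{6}$$

The remaining points have $\mu_\beta$-measure at most $CN^3\sqrt\delta$.

(a) For $n\ge1$, the function $P_n^2+(1-y^2)P_n'^2/(n(n+1))$ has derivative $2yP_n'^2/(n(n+1))$. It is thus smallest at $0$, where it is at least $c/n$. So $\phi_n^2+\phi_n'^2\ge c$. By (6), $|\phi_n|\ge c\delta/N$ outside a set of measure $CN^3\sqrt\delta$.

Consequently, $\log|\phi_n|$ has subexponential norm at most $CL$. Bernstein's inequality [17, §2.8] bounds the probability of a deviation $x$ by

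$$2\exp\big(-c\min\{x^2/(L^2|\nu|_0),\ x/L\}\big).$$

This proves (a) for $\nu\neq0$. The case $\nu=0$ is trivial.

(b) We annihilate the other terms with the Legendre operator, as in Prony-type methods (cf. [13]). Let $\mathcal Lv=-((1-y^2)v')'$, so that $\mathcal L\phi_n=n(n+1)\phi_n$. Apply $\mathcal L-n(n+1)$ for each $n\ne k$ that occurs in $v$. The result is a nonzero integer multiple of $a_k\phi_k$.

By (6), each step multiplies the modulus by at most $5N^2\delta^{-2}$, outside a set of measure $CN^3\sqrt\delta$. Now take $\delta=e^{-12L}$. ∎

Since $L^4\sqrt{\gamma'}\le g\gamma'+L^{11}$, part (a) gives

$$\mu_\beta^d\big(\phi_\nu^\beta\ne\phi_\nu\big)\le e^{-L^2}. \tag{7}$$

### B. Reduction to a few coordinates

The following descent is a variant of the partial identification idea of Wigderson and Yehudayoff [14].

*Lemma 4.2:* Let $E\subseteq\mathcal I$ with $1\le|E|\le s$. Let $\ell:E\to\mathbb R$, let $G>0$ and let $k\ge2$ be an integer. There are a set $X$ of at most $\log s/\log k$ coordinates and a nonempty set $E'=\{\nu\in E:\nu_X=\alpha\}$ such that:

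- $\max_{E'}\ell\ge\max_E\ell-G|X|$;
- the *top set* $\{\nu\in E':\ell(\nu)>\max_{E'}\ell-G\}$ takes fewer than $k$ values in each coordinate.

*Proof:* Start with $E'=E$. If the top set takes at least $k$ values in some coordinate, one of them occurs in at most $|E'|/k$ members of $E'$. Restrict $E'$ to that value. The maximum of $\ell$ drops by less than $G$. Repeat until no such coordinate remains. ∎

*Lemma 4.3:* For every $k\le k_0$ and nonzero $q\in\Sigma_s$, there are $\beta\in B_k$ and $X$ with $1\le|X|\le t$ such that

$$\mu_\beta^X\big\{x:|q(x,z)|>[q]_{\beta_k}/\Lambda\big\}\ge u_0$$

with probability at least $1/2$ over $z\sim\mu_\beta^{X^c}$.

*Proof:* Normalize so that $[q]_{\beta_k}=1$. For $\beta\ge\beta_k$, the quantity $1+\log[q]_\beta$ lies in $[1,1+dL]$. It cannot double $\lceil5L\rceil$ times in succession. Thus some $\beta\in B_k$ satisfies

$$\log[q]_{\beta+g}\le2F+1,\qquad\text{where }F=\log[q]_\beta\ge0.$$

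On the support $E$ of $q$, put $\ell(\nu)=\log|c_\nu|+\gamma_\beta(\nu)$. Then $g\gamma'(\nu)\le2F+1-\ell(\nu)$. Set

$$\lambda=1+\log_2s\le2L,\qquad\zeta=\frac1{100\lambda^2},\qquad G=10(\zeta F+KL^{14}).$$

We have $L^4\sqrt{\gamma'}\le\zeta g\gamma'+100L^{13}$. By Lemma 4.1(a), except with probability $se^{-L^2}$,

$$\big|\log|c_\nu\phi_\nu(y)|-\ell(\nu)\big|\le G/10+\zeta\,(F-\ell(\nu)),\qquad\nu\in E. \tag{8}$$

Apply Lemma 4.2 to $E$ with parameter $K$ and gap $3\lambda G$. This gives $X$, a set $E_1$ and its top set $E_2$. Apply it again to $E_2$, with parameter $2$ and gap $G$. This fixes at most $\lambda$ coordinates and gives $E_3\subseteq E_2$, whose top set is a single index $\nu^*$. Writing $\ell^*=\ell(\nu^*)$, we have

$$F-\ell^*\le4\lambda^2G,\qquad \ell\le\ell^*-G\ \text{ on }E_3\setminus\{\nu^*\},\qquad\ell\le\ell^*-2G\ \text{ on }E_1\setminus E_2 .$$

Under (8), the term indexed by $\nu^*$ has modulus at least $e^{\ell^*-0.14G}$. A term with $\ell(\nu)\le\ell^*$ has modulus at most

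$$\exp\big(\ell^*+0.14G-0.99(\ell^*-\ell(\nu))\big).$$

Let $q_{E_i}$ denote the partial sum over $E_i$. It follows that $|q_{E_3}(y)|\ge e^{\ell^*-G/4}$.

Next, pass from $E_2$ to $E_3$ one coordinate at a time. At each step, apply Lemma 4.1(b) conditionally on the other coordinates. Except with probability $\lambda e^{-L}$, this gives

$$|q_{E_2}(y)|\ge e^{-CKL\lambda}|q_{E_3}(y)|\ge e^{\ell^*-G/2}.$$

The terms in $E_1\setminus E_2$ contribute at most $se^{\ell^*-1.8G}$. Hence, with probability at least $1/2$,

$$|q_{E_1}(y)|\ge e^{\ell^*-G}\ge e^{F-5\lambda^2G}\ge e^{-KL^{17}}.$$

If $X$ is empty, replace it by $\{1\}$. Write $q(x,z)=\sum_\alpha a_\alpha(z)\phi_\alpha(x)$. The function $q_{E_1}(\cdot,z)$ is a partial sum of this expansion, so $|q_{E_1}(y)|\le(N+1)^t\|a(z)\|_{\ell^2}$. Thus $\|a(z)\|_{\ell^2}\ge e^{-KL^{18}}$ with probability at least $1/2$.

Fix such a $z$, and put

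$$R(x)=q(x,z)^2\prod_{i\in X}\tfrac\pi2\sqrt{1-x_i^2}.$$

The $\omega^X$-mean of $R$ is $\|a\|_{\ell^2}^2$, and $R\le2^ts\|a\|_{\ell^2}^2$. So $R\ge\|a\|_{\ell^2}^2/2$ on a set of $\omega^X$-measure at least $1/(2^{t+1}s)$. The result follows because $\mu_\beta\ge\omega/4$ and $q^2\ge2^{-t}R$. ∎

### C. Entropy of concentrated polynomials

We need two published results.

*Restricted isometries* [15], [16, Ch. 12]. Let $U$ be an orthogonal $n\times n$ matrix, $n\ge2$, with entries bounded by $H/\sqrt n$. Let $1\le k\le n$. Form $\Psi$ from $m'=\lceil CH^2k\log^4n\rceil$ independent, uniformly chosen rows of $\sqrt{n/m'}\,U$. With probability at least $1/2$,

$$\tfrac12\|V\|_{\ell^2}\le\|\Psi V\|_{\ell^2}\le2\|V\|_{\ell^2}\quad\text{for all $k$-sparse }V. \tag{9}$$

*Gauss–Legendre quadrature* [12, §§6.21, 15.3]. The $M$ nodes $\cos\vartheta_j$ satisfy $(j-1)\pi/M<\vartheta_j<j\pi/M$. The weights $w_j$, normalized to sum to one, satisfy $w_j\le C\sin\vartheta_j/M$. Hence the orthogonal matrix with entries $\sqrt{w_j}\phi_n(\cos\vartheta_j)$, $0\le n<M$, has entries of size at most $C/\sqrt M$.

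We apply (9) with the usual roles reversed: the function values are sparse and the coefficients are subsampled.

*Lemma 4.4:* Let $\beta\in[1/2,3/4]$, $1\le|X|\le t$, $\delta\ge u_0$ and $\tau\ge1/\kappa_0$. Every finite nonempty set $\mathcal U\subseteq\{q\in\Sigma_s:\|q\|_2\le1\}$ has a nonempty subset $\mathcal U'$ with

$$\log(|\mathcal U|/|\mathcal U'|)\le\delta s\,C^t(dL)^C$$

and the following property. If $v$ is a difference of two members of $\mathcal U'$, then for every $z$,

$$\mu_\beta^X\{x:|v(x,z)|>\tau\}\le\delta\quad\Longrightarrow\quad\sup_x|v(x,z)|\le e^{L^3}\tau .$$

*Proof:* Put $M=\lceil e^{dL^{24}}\rceil$, $n=M^{|X|}$ and $k=\min\{n,\lceil4^t\delta n\rceil\}$. Let $U$ be the $|X|$-fold tensor power of the quadrature matrix. Form $\Psi$ as above, and let $W$ be the set of selected row indices. A given index lies in $W$ with probability at most

$$m'/n\le\xi:=\delta C^t(dL)^C.$$

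By averaging, there is a selection satisfying (9) for which at least half of the members of $\mathcal U$ have at most $4\xi s$ terms with $\nu_X\in W$. For each such member, record these indices and round their coefficients down to multiples of $1/(nM)$. There are at most $\exp(\xi s(dL)^C)$ possible records. Let $\mathcal U'$ be a largest class with a common record. Since $\delta sC^t\ge1$, it has the stated size.

Fix $v$ and $z$ satisfying the hypothesis. Let $V$ be the vector of values of $v(\cdot,z)$ at the tensor Gauss nodes, multiplied by the square roots of the weights. Then $a=UV$ is the Legendre coefficient vector of $v(\cdot,z)$. For $\alpha\in W$,

$$|a_\alpha|\le2s(N+1)^d/(nM)\le\tau/\sqrt n.$$

Hence $\|\Psi V\|_{\ell^2}\le\tau$.

The nodes lie in distinct cells, which are products of arcs of length $\pi/M$ and have $\omega^X$-measure $1/n$. We have $\|v\|_\infty\le2(N+1)^d$. Markov's polynomial inequality shows that $v(\cdot,z)$ varies by at most $2\pi tN^2(N+1)^d/M\le\tau$ on each cell. Therefore $|v|>2\tau$ at no more than $k$ nodes.

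Write $V=V'+V''$, where $V'$ is $k$-sparse and $\|V''\|_{\ell^2}\le2\tau$. Splitting $V''$ into $\lceil n/k\rceil$ sparse blocks gives $\|\Psi V''\|_{\ell^2}\le8\tau/\sqrt{u_0}$. Applying (9) to $V'$ then yields $\|a\|_{\ell^2}=\|V\|_{\ell^2}\le20\tau/\sqrt{u_0}$. Finally,

$$\sup_x|v(x,z)|\le(N+1)^t\|a\|_{\ell^2}\le e^{L^3}\tau. \qquad ∎$$

The set $X$ in Lemma 4.3 depends on the polynomial, and there are too many such sets to apply Lemma 4.4 to each. The next proof instead charges each application to a decrease in measure.

*Lemma 4.5:* Let $k\le k_0$ and $\tau\ge1/\kappa_0$. Let $\mathcal V\subseteq\Sigma_s$ be finite and nonempty. Suppose that:

- every $q\in\mathcal V$ satisfies $\|q\|_2\le1$ and $\mu_\beta^d(|q|>\tau)\le\delta$ for all $\beta\in B_k$;
- distinct members satisfy $[q-q']_{\beta_k}\ge\Lambda_1\tau$.

Then $\log|\mathcal V|\le A\delta$, where $A=sC^t(dL)^C$.

*Proof:* Put $J=\lceil4t\rceil+5$ and $\tau_j=(12e^{L^3})^j\tau$ for $0\le j\le J$. Note that $6\Lambda\tau_J\le\Lambda_1\tau$.

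*Step 1: labelling the pairs.* For each unordered pair $\{q,q'\}$, choose $\beta$ and $X$ by applying Lemma 4.3 to $q-q'$. Define

$$\sigma_j(z)=\mu_\beta^X\{x:|(q-q')(x,z)|>6\tau_j\},\qquad T_j(u)=\mathbb P_z(\sigma_j(z)\ge u).$$

Then $T_J(u_0)\ge1/2$. Let $\chi=1/\log_2K\le1$. Since $s^\chi\le2^t$, we have $u_0^\chi\ge1/(8\cdot16^t)$.

Choose $j\in\{0,\dots,J\}$ and a power of two $u\in[u_0,1]$ to maximize $2^ju^\chi T_j(u)$. The maximum is at least $2^{J-1}u_0^\chi\ge2$. Therefore $j\ge1$, and

$$T:=T_j(u)\ge u_0^\chi/2\ge C^{-t}.$$

We call $(\beta,X,j,u)$ the *label* of the pair. There are at most $e^{CdL}$ labels.

Put $H=2^{\lceil6/\chi\rceil}\le2d^6$. Call $z$ *thin* for the pair if $\sigma_{j-1}(z)<Hu$. Then

$$\mathbb P(z\text{ is not thin})\le2H^{-\chi}T\le T/32. \tag{10}$$

This follows from maximality if $Hu\le1$, and is trivial otherwise.

*Step 2: a potential.* We repeatedly shrink $\mathcal V$ while updating measurable functions $h_{\beta,j}$ on $D$, which are initially zero. For each surviving $q$, put

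$$\mathcal E(q)=\sum_{\beta\in B_k}\sum_{j=1}^J\mu_\beta^d\big(|q-h_{\beta,j}|>\tau_j\big).$$

Initially $\mathcal E(q)\le CL^2\delta$.

Suppose that $|\mathcal V|\ge2$. Consider a pair with label $(\beta,X,j,u)$, and write $h=h_{\beta,j}$. On a fibre with $\sigma_j(z)\ge u$, one of the two members differs from $h$ by more than $3\tau_j$ on a set of measure at least $u/2$. By (10), one member $q$ therefore satisfies

$$\mathbb P\Big(z\text{ is thin and }\mu_\beta^X\{x:|(q-h)(x,z)|>3\tau_j\}\ge u/2\Big)\ge T/3. \tag{11}$$

We say that this member *loses* to the other.

*Step 3: shrinking the family.* There is some $q'$ to which at least $(|\mathcal V|-1)/2\ge|\mathcal V|/4$ members lose. Keep those whose pair with $q'$ has the most frequent label $(\beta,X,j,u)$. Apply Lemma 4.4 to them, with measure parameter $2Hu$ and level $12\tau_{j-1}$. Since $usC^t\ge1$ and $H\le2d^6$, the resulting family $\mathcal V'$ satisfies

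$$\log(|\mathcal V|/|\mathcal V'|)\le us\,C^t(dL)^C. \tag{12}$$

Say that $z$ is thin for $q\in\mathcal V'$ if it is thin for $\{q,q'\}$. If $z$ is thin for both $q_1$ and $q_2$, then $|q_1-q_2|>12\tau_{j-1}$ on a subset of that fibre of measure at most $2Hu$. By Lemma 4.4,

$$\sup_x|(q_1-q_2)(x,z)|\le\tau_j. \tag{13}$$

*Step 4: decreasing the potential.* Order $\mathcal V'$, and let $q_z$ be the first member for which $z$ is thin. Suppose that $q_z$ exists and that $\{x:|(q_z-h)(x,z)|>2\tau_j\}$ has measure at least $u/2$. In that case, replace $h$ by $q_z$ on a subset of this set of measure exactly $u/2$. Leave $h$ unchanged elsewhere. Since $\mu_\beta$ has no atoms, the subset can be chosen measurably by cutting along one coordinate of $x$.

Fix $q\in\mathcal V'$, and let $T$ be the number associated with $\{q,q'\}$.

- On a fibre that is thin for $q$, (13) shows that every modified point had $|q-h|>\tau_j$ before the change and has $|q-h|\le\tau_j$ after it.
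- On every fibre counted in (11), a modification does occur, again by (13).
- On any fibre that is not thin for $q$, the measure of $\{|q-h|>\tau_j\}$ grows by at most $u/2$.

By (10) and (11), $\mathcal E(q)$ decreases by at least

$$\frac u2\Big(\frac T3-\frac T{32}\Big)\ge uC^{-t}.$$

Replace $\mathcal V$ by $\mathcal V'$ and repeat. Each round removes $q'$, so the process ends with a single member. Its potential is nonnegative, so the values of $u$ used sum to at most $C^tL^2\delta$. Summing (12) over the rounds proves the lemma. ∎

### D. Completion of the proof

For every $\beta\in B_0\cup\dots\cup B_{k_0}$, draw

$$m_0=\lceil4A+2^{k_0+2}L^2\rceil$$

independent points from $\mu_\beta^d$. The total number is

$$m\le sC^t(dL)^C\le(dL)^Cs^{1+C/\log K}.$$

We claim that, with probability at least $1-\epsilon/2$,

$$\|q\|_2\le\kappa_0\max_{i\le m}|q^{\beta(i)}(y^{(i)})|\quad\text{for all }q\in\Sigma_s. \tag{14}$$

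Put $\eta_0=1/\kappa_0$, $r_k=2se^{L^{11}}\Lambda_1\eta_k$ and $\eta_{k+1}=3r_k$. Define

$$\mathcal C_k=\big\{q\in\Sigma_s:\ \|q\|_2\le1,\ \ \mu_\beta^d(|q|>\eta_k)\le2^{-k}\text{ for all }\beta\in B_k\big\}.$$

Let $\mathcal V_k$ be a maximal subset of $\mathcal C_k$ that is $\Lambda_1\eta_k$-separated in $[\cdot]_{\beta_k}$. Lemma 4.5 gives $\log|\mathcal V_k|\le2^{-k}A$.

Consider the sets $\{|v^\beta|>2r_k\}$, where $k<k_0$, $\beta\in B_{k+1}$ and $v\in\mathcal V_k$. We require each such set of $\mu_\beta^d$-measure greater than $2^{-k-2}$ to contain a sample drawn from $\mu_\beta^d$. This fails with probability at most

$$\sum_{k<k_0}|B_{k+1}|\exp\big(2^{-k}(A-m_0/4)\big)\le CL^2e^{-L^2}\le\epsilon/2 .$$

Assume that the requirement holds, and suppose that some $q$ with $\|q\|_2=1$ violates (14). We show by induction that $q\in\mathcal C_k$ for every $k\le k_0$. This is clear for $k=0$.

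If $q\in\mathcal C_k$, choose $v\in\mathcal V_k$ with $[q-v]_{\beta_k}<\Lambda_1\eta_k$. Let $\beta\in B_{k+1}$. Since $\beta+g\le\beta_k$, the definition of $\phi_\nu^\beta$ gives

$$|q^\beta-v^\beta|\le2se^{L^{11}}[q-v]_{\beta+g}\le r_k\quad\text{on }D.$$

Hence $|v^\beta|\le2r_k$ at all samples drawn from $\mu_\beta^d$. By the requirement,

$$\mu_\beta^d(|q^\beta|>3r_k)\le\mu_\beta^d(|v^\beta|>2r_k)\le2^{-k-2}.$$

Also, $\mu_\beta^d(q\ne q^\beta)\le se^{-L^2}\le2^{-k-2}$ by (7). Thus $q\in\mathcal C_{k+1}$.

At $k=k_0$ we obtain $\mu_\beta^d(|q|>\eta_{k_0})\le u_0/4$ for all $\beta\in B_{k_0}$. Lemma 4.3 now forces $[q]_{\beta_{k_0}}\le\Lambda\eta_{k_0}$. Therefore

$$1=\|q\|_2\le\sqrt s\,\Lambda\,\big(6se^{L^{11}}\Lambda_1\big)^{k_0}/\kappa_0<1.$$

This contradiction proves (14).

Inequality (14) extends to $\mathbb V$-valued $q$, with $\sqrt s\,\kappa_0$ in place of $\kappa_0$. To see this, apply it to $\operatorname{Re}\langle q,e\rangle$, where $e$ is the unit vector along a largest coefficient of $q$.

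Finally, return to the original meaning of $s$, so that (14) holds for $2s$-term expansions. Fix $S$. By (7), except with probability $sme^{-L^2}\le\epsilon/2$, no entry $\phi_\nu(y^{(i)})$ with $\nu\in S$ is discarded.

On this event, the objective in (2) at $p=\mathcal P_hf_S$ is at most

$$\eta=\max_i\|(f-f_S)(y^{(i)})+n_i\|_{\mathbb V},$$

because $b_i\in\mathbb V_h$. By minimality, the same bound holds at $\hat f$. Applying (14) to $p-\hat f$ gives $\|p-\hat f\|_2\le2\sqrt{2s}\,\kappa_0\eta$. Since $\|f-p\|_2\le\|f-\mathcal P_hf\|_2+\|f-f_S\|_2$, the theorem follows. ∎

## V. Conclusion

For tensor Legendre polynomials with unknown support, no nonadaptive strategy is both log-linear and stable in every dimension. Even so, the exponential factor in [1] can be replaced by $s^\delta$ times a polynomial in $d$ and $L$, if one accepts a quasi-polynomial condition number. In the range of Theorem 2.3, the excess in the exponent is determined up to absolute constants.

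Several questions remain. The decoder (2) searches over supports, and we do not know an efficient substitute. Theorem 2.2 holds with high probability for each support, not for all supports at once. It also does not reach constant or polynomial condition numbers, where only the lower bound applies. Lastly, Theorem 2.1 does not cover randomized adaptive sampling.

## References

[1] J. M. Cardenas, N. Dexter, S. Moraga, and B. Adcock, "The quest for optimal sampling strategies for learning sparse approximations in high dimensions."

[2] B. Adcock, J. M. Cardenas, N. Dexter, and S. Moraga, "Towards optimal sampling for learning sparse approximation in high dimensions," *arXiv:2202.02360*, 2022.

[3] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, vol. 3, pp. 181–203, 2017.

[4] B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga, "On efficient algorithms for computing near-best polynomial approximations to high-dimensional, Hilbert-valued functions from limited samples," *arXiv:2203.13908*, 2022.

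[5] H. Rauhut and R. Ward, "Sparse Legendre expansions via ℓ₁-minimization," *J. Approx. Theory*, vol. 164, no. 5, pp. 517–533, 2012.

[6] J. Hampton and A. Doostan, "Compressive sampling of polynomial chaos expansions: convergence analysis and sampling strategies," *J. Comput. Phys.*, vol. 280, pp. 363–386, 2015.

[7] A. Chkifa, N. Dexter, H. Tran, and C. G. Webster, "Polynomial approximation via compressed sensing of high-dimensional functions on lower sets," *Math. Comp.*, vol. 87, no. 311, pp. 1415–1450, 2018.

[8] B. Choi, M. Iwen, and F. Krahmer, "Sparse harmonic transforms: a new class of sublinear-time algorithms for learning functions of many variables," *arXiv:1808.04932*, 2018.

[9] M. Moeller, S. Neumayer, K. Pozharska, T. Sommerfeld, and T. Ullrich, "High-dimensional sparse recovery from function samples – decoders, guarantees and instance optimality," *arXiv:2503.16209*, 2025.

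[10] F. Dai, J. Ran, and V. N. Temlyakov, "Basis selection, universal sampling discretization, and sampling recovery," *arXiv:2611.10402*, 2026.

[11] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Rev.*, vol. 53, no. 2, pp. 308–318, 2011.

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[13] T. Peter, G. Plonka, and D. Roşca, "Representation of sparse Legendre expansions," *J. Symbolic Comput.*, vol. 50, pp. 159–169, 2013.

[14] A. Wigderson and A. Yehudayoff, "Population recovery and partial identification," in *Proc. 53rd IEEE FOCS*, 2012, pp. 390–399.

[15] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, no. 8, pp. 1025–1045, 2008.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

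[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
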